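# Counting the zero-variance portfolios with no short-selling: independent Gaussian returns near and far above the critical point

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $N$ of assets is more than twice the sample size $T$, minimizing the sample variance under a ban on short positions produces a whole polytope of portfolios with zero in-sample variance. The mean number of its corners is classical. We study their number in a typical sample, for independent centered Gaussian returns with volatilities in a fixed range, as $N,T\to\infty$ with $N/T\to r$.

For every $r>2$ the typical number is exponentially large, and exponentially smaller than the mean. Just above the critical point its logarithm is of order $T(r-2)^{1/3}$, up to a factor $\log\frac1{r-2}$, and all the solutions lie within relative distance $O((r-2)^{1/3})$ of each other.

For $r$ above a constant $r_0$, which we do not compute, we prove an exact formula of replica symmetric type for the exponential growth rate. In this range we also determine the distribution of weights and the out-of-sample variance of all but an exponentially small fraction of the corners. Their variance exceeds the true minimum by a factor of order $r$, although other exact solutions lose only a bounded factor. The same theorems describe the typical number of facets of a Gaussian random cone.

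## 1 Introduction

A ban on short positions is a common remedy for estimation error in portfolio selection [1]. It allows the sample variance to be minimized even when there are more assets than observations. Kondor, Papp and Caccioli [2] solved this problem for independent assets by the replica method, and found that the remedy works only up to $r=N/T=2$. There the in-sample variance vanishes while the estimation error stays finite. Beyond this point their solution cannot be continued. They observed that the minimizers form a continuum, and warned that a numerical solver may conceal this by returning one of them.

The continuum is a random polytope. Its corners hold $T+1$ assets each, and they are the solutions returned by basis methods such as the simplex algorithm. How many corners are there, how do they emerge at $r=2$, and how risky are they?

The threshold $r=2$ and the mean number of corners follow from the sign symmetry exploited by Wendel [3], Cover and Efron [4], and Donoho and Tanner [5]. The high-dimensional behavior of such means has been studied in detail [6, 7]. To our knowledge, typical face numbers of these cones are known in the proportional regime only to the extent that almost all, or almost none, of the candidate faces are present. The volume of a closely related cone is given by Gardner's formula, proved in [8] by convexity. That tool is unavailable here, since choosing a corner means choosing a support. A different counting problem for long-only portfolios is considered in [9], and zero-variance portfolios with short positions allowed are studied in [10].

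The purpose of this paper is to determine the typical number of corners. We show that the mean is misleading for every $r>2$, find the critical exponent $1/3$ at $r=2$, and solve the problem exactly for large $r$. For intermediate $r$ we obtain only bounds.

The exact solution uses first and second moments conditioned on an iterative approximation of the mean-field equations. This method is due to Bolthausen [11] and Ding and Sun [12]; the closest application is to the Ising perceptron at small density [13]. Our iteration uses orthogonal increments, as in [14, 15]. Two further steps are needed to count corners. One is an exact conditional law for the kernel of a submatrix. The other is a rounding argument that converts approximate solutions into corners.

Sec. 2 sets up the problem and compares the typical number with the mean. Sec. 3 treats the neighborhood of the critical point. Sec. 4 contains the main result, the solution at large $r$. Sec. 5 is a summary. Appendix A describes the conditioning, Appendix B proves the result of Sec. 3, and Appendices C and D prove that of Sec. 4.

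## 2 The zero-variance portfolios and their mean number

The returns $x_{it}$ are independent $N(0,\sigma_i^2)$ variables, with $1/B\le\sigma_i\le B$. Let $X$ be the $T\times N$ matrix with entries $x_{it}/\sigma_i$, and represent a portfolio with weights $w_i$ by $z_i=\sigma_iw_i$. Its in-sample variance is $|Xz|^2/T$ and its true variance is $|z|^2$. The long-only portfolios with zero in-sample variance form the polytope

$$
P=\Big\{z\ge0:\ Xz=0,\ \sum_i z_i/\sigma_i=N\Big\}. \tag{2.1}
$$

As in [2], we measure the estimation error by the ratio of the true variance of $z$ to the true minimum:

$$
\tilde q_0(z)=\frac{|z|^2\sum_i\sigma_i^{-2}}{(\sum_i z_i/\sigma_i)^2}. \tag{2.2}
$$

Write $M_k=N^{-1}\sum_i\sigma_i^{-k}$ and $D=M_2/M_1^2$. The replica solution of [2] gives $\tilde q_0\to\pi D$ as $r\uparrow2$.

Throughout, $T\to\infty$ and $N/T\to r$. "W.h.p." means with probability tending to one. Constants $c,C$ depend at most on $B$ unless another dependence is indicated. We write $X_S$ for the columns in $S$, and $\varphi,\Phi$ for the standard normal density and distribution function.

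Let $\mathcal N$ be the number of corners of $P$. Almost surely, the corners correspond to the sets $S$ of size $T+1$ for which the kernel of $X_S$ is spanned by a positive vector. By sign symmetry each such set has probability $2^{-T}$. Hence

$$
\mathbb E\mathcal N=\binom N{T+1}2^{-T}=e^{T(A(r)-\log2+o(1))},\qquad A(r)=r\log r-(r-1)\log(r-1). \tag{2.3}
$$

Wendel's theorem [3] states that $M$ columns have no nonzero nonnegative kernel vector with probability $2^{1-M}\sum_{k<T}\binom{M-1}k$. Thus $P$ is empty w.h.p. for $r<2$, and nonempty w.h.p. for $r>2$. The mean does not detect this transition: at $r=2$ it is already about $2^T$.

**Theorem 1.** *For every $r>2$ there is $c(r)>0$ such that, for every $\delta>0$, w.h.p.*

$$
A(r)-2\log2-\delta\ \le\ \frac1T\log\mathcal N\ \le\ A(r)-\log2-c(r). \tag{2.4}
$$

Since $A$ is increasing and $A(2)=2\log2$, the lower bound is positive for small $\delta$.

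*Proof.* Take $2<r'<r$ and $M=\lceil r'T\rceil$. By Wendel's theorem and Markov's inequality, w.h.p. at least half of the $M$-subsets of the assets contain the support of a corner. Each support lies in $\binom{N-T-1}{M-T-1}$ such subsets. Therefore $\mathcal N\ge\frac12\binom N{T+1}/\binom M{T+1}$. Letting $r'\downarrow2$ gives the lower bound.

For the upper bound, note that the event $\mathcal E=\{|X\mathbf1|^2\ge T(N-T/2)\}$ holds w.h.p. Condition on a fixed $S$ being a corner, with unit kernel vector $z\ge0$. This vector is uniform on the positive part of the sphere. Since $2/\pi>0.6$, we have $\langle z,\mathbf1\rangle^2\ge0.6T$ outside an event of exponentially small probability.

By rotation invariance, the conditional law of $|X_Se|$ for a unit vector $e\perp z$ in $\mathbb R^S$ depends on neither $z$ nor $e$. An independent uniform unit vector can be written as $\xi z+\sqrt{1-\xi^2}\,e$. This shows that $(1-\xi^2)|X_Se|^2$ is $\chi^2_T$, with $\xi$ independent of $|X_Se|$. So $|X_Se|^2\le(1+\delta)T$ outside an event of exponentially small probability.

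The columns outside $S$ add an independent Gaussian vector to $X_S\mathbf 1$. With the same kind of exception, it follows that
$$|X\mathbf1|^2\le(1+2\delta)\,T\,(N-\langle z,\mathbf1\rangle^2).$$
For small $\delta$ this contradicts $\mathcal E$. Thus $\mathbb E[\mathcal N1_{\mathcal E}]\le e^{-2c(r)T}\mathbb E\mathcal N$, and Markov's inequality finishes the proof. ∎

## 3 Just above the critical point

The lower bound in (2.4) grows linearly in $r-2$. The true onset is much steeper.

**Theorem 2.** *There are $c,C,\varepsilon_0>0$ such that for $r=2+\varepsilon$ with $0<\varepsilon\le\varepsilon_0$, w.h.p.*

$$
c\,\varepsilon^{1/3}\ \le\ \frac1T\log\mathcal N\ \le\ C\,\varepsilon^{1/3}\log\frac1\varepsilon, \tag{3.1}
$$

*and all $z,z'\in P$ satisfy*

$$
|z-z'|\le C\varepsilon^{1/3}|z|,\qquad |\tilde q_0(z)-\pi D|\le C\varepsilon^{1/2}. \tag{3.2}
$$

The polytope has dimension of order $T$, yet it shrinks to a point in relative size as $r\downarrow2$. Just above the transition all exact solvers therefore give nearly the same portfolio, and its estimation error continues the value $\pi D$ found from below.

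The exponent comes from two lengths. The radius of $P$ is at most of order $\varepsilon^{1/3}\sqrt N$. Its extent along a standard Gaussian vector is at least of order $\varepsilon^{1/2}N$. A polytope can have both properties only if it has $\exp(c\varepsilon^{1/3}N)$ corners. This way of counting vertices goes back to [16]. The proof is in Appendix B.

## 4 The solution far above the critical point

### 4.1 The saddle point equations and the number of corners

For $\lambda>0$ define

$$
F(h)=\log\big(1+\lambda e^{h^2/2}\Phi(h)\big),\qquad
\mu_h=e^{-F(h)}\big[\delta_0+\lambda\varphi(x)e^{hx}1_{x>0}\,dx\big]. \tag{4.1}
$$

The probability measure $\mu_h$ describes one asset in a field $h$. Its mean is $F'(h)$ and its variance is $F''(h)$. Let $h\sim N(0,s^2)$, and impose

$$
r\,\mathbb E\big[1-e^{-F(h)}\big]=1,\qquad r\,\mathbb E F'(h)^2=s^2. \tag{4.2}
$$

The first equation says that about $T$ assets are held. The second fixes the strength of the field. For large $r$ there is exactly one solution with $r\lambda\in[1,3]$ and $rs^2\in[\frac1{10},2]$, and it satisfies

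$$
\lambda=\frac2r+O(r^{-2}),\qquad s^2=\frac2{\pi r}+O(r^{-2}). \tag{4.3}
$$

With this solution put

$$
H(r)=r\,\mathbb EF(h)-\log\lambda-\frac{s^2}2,\qquad \mu=\mathbb E\mu_h. \tag{4.4}
$$

**Theorem 3.** *There is a constant $r_0$ such that the following holds for $r\ge r_0$.*

*(i) In probability,*

$$
\frac1T\log\mathcal N\ \longrightarrow\ H(r)=A(r)-\log2-\frac1{\pi^2r^2}+O(r^{-3}). \tag{4.5}
$$

*(ii) Rescale each corner so that $|z|^2=(1+s^2)T$. Fix a Lipschitz function $\omega$, deterministic numbers $a_i\in[-1,1]$, and $\delta>0$. There is $c'=c'(r,\omega,\delta)>0$ such that w.h.p. all but a fraction $e^{-c'T}$ of the corners satisfy*

$$
\Big|\frac1N\sum_i a_i\Big(\omega(z_i)-\int\omega\,d\mu\Big)\Big|\le\delta. \tag{4.6}
$$

The proof is in Appendices C and D.

### 4.2 The risk of a typical corner

Take $\omega(x)=x$ and $a_i=1/(B\sigma_i)$ in (4.6). For $r\ge r_0$, a uniformly chosen corner then has

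$$
\frac{\tilde q_0}{D}\ \longrightarrow\ \frac{1+s^2}{r\,(\mathbb EF'(h))^2}=\frac{\pi r}2+O(1) \tag{4.7}
$$

in probability. Enlarging the set of available assets thus makes a typical corner worse relative to the true optimum, in proportion to $r$.

Other points of $P$ do much better. Choose $\lfloor r/4\rfloor$ disjoint blocks of $3T$ assets. W.h.p. each block has a nonnegative kernel vector with $\sum z_i=1$. By Kashin's theorem [17], in its Gaussian form, w.h.p. every kernel vector of a block obeys $|z|\le C\sum|z_i|/\sqrt T$. The normalized sum of the block solutions therefore has $\tilde q_0\le C$.

So, in contrast to (3.2), two exact minimizers of the same sample variance can differ in true variance by a factor of order $r$. Equation (4.7) concerns the uniform measure on corners. We do not claim that any particular pivoting rule samples this measure.

### 4.3 Geometric interpretation

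Let $a_1,\dots,a_N$ be standard Gaussian vectors in $\mathbb R^d$, with $d=N-T$. The range of the map $y\mapsto(\langle a_i,y\rangle)_i$ has the same law as $\ker X$. Hence $\mathcal N$ has the law of the number of extreme rays of $\{y:\langle a_i,y\rangle\ge0\text{ for all }i\}$. This is also the number of facets of the cone generated by the $a_i$, the randomly projected orthant of [5].

Theorem 1 shows that the expected number of facets is exponentially atypical whenever $N/d$ tends to a limit in $(1,2)$. Theorem 2 gives the critical exponent at $2$. Theorem 3 gives the exact typical growth rate for limits in $(1,r_0/(r_0-1)]$.

## 5 Summary

We have studied the solutions of no-short variance optimization above $r=2$, for independent Gaussian returns. Their corners are exponentially numerous, but exponentially fewer than the sample average suggests. Near $r=2$ their entropy rises with exponent $1/3$, up to a logarithm, and all solutions have nearly the same risk. At large $r$ the entropy is given exactly by (4.4), and a typical corner has estimation error close to $\pi rD/2$.

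Two gaps remain. For $2<r<r_0$ we have not proved formula (4.4), or even the existence of the limit in (4.5). We also do not know the correct logarithmic correction in (3.1).

## Appendix A. Revealing part of the sample

Fix $s>0$ and a nonconstant Lipschitz function $f\ge0$. With $\xi,\xi'$ independent standard normal, define

$$
\kappa(\tau)=r\,\mathbb E_\xi\Big[\big(\mathbb E_{\xi'}f(\sqrt\tau\,\xi+\sqrt{s^2-\tau}\,\xi')\big)^2\Big].
$$

Assume that

$$
\kappa(s^2)=s^2,\qquad \kappa(\tau)>\tau\quad(0\le\tau<s^2). \tag{A.1}
$$

Then $\tau_0=0$, $\tau_j=\kappa(\tau_{j-1})$ increases strictly to $s^2$. Put $b_j=\sqrt{\tau_j-\tau_{j-1}}$.

Fix a number $n$ of steps. For independent standard normal $g_1,\dots,g_n,g_*$, set

$$
h=\sum_{j\le n}b_jg_j+\sqrt{s^2-\tau_n}\,g_*.
$$

Let $d_1=\mathbb Ef(h)$, and for $j\ge2$ let
$$d_j=\mathbb E[f(h)\mid g_1,\dots,g_{j-1}]-\mathbb E[f(h)\mid g_1,\dots,g_{j-2}].$$
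The $d_j$ are orthogonal, and $r\,\mathbb Ed_j^2=b_j^2$. When the $g_j$ are vectors in $\mathbb R^N$, we apply these definitions coordinatewise and write $m=f(h)$.

The symbol $o_n(1)$ denotes a quantity that can be made arbitrarily small, w.h.p., by taking $n$ large but fixed.

**Lemma A.** *On an enlarged probability space there is a $\sigma$-field $\mathcal F$ with the following properties. It contains independent standard Gaussian vectors $g_1,\dots,g_n,g_*$, vectors $y_1,\dots,y_n$, and an orthonormal basis $v_1,\dots,v_n$ of $V=\operatorname{span}(d_1,\dots,d_n)$. There is a standard Gaussian $(T-n)\times N$ matrix $X'$, independent of $\mathcal F$, such that*

$$
|Xz|^2=\sum_j\langle y_j,z\rangle^2+|X'P^\perp z|^2\quad\text{for all }z, \tag{A.2}
$$

*where $P^\perp=I-P_V$. Moreover, with $Y=\sum_jb_jy_j$,*

$$
y_j=\sqrt T\,v_j-g_j+O_P(1),\qquad |Y-(m-h)|=o_n(1)\sqrt T, \tag{A.3}
$$

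*and, in probability,*

$$
\langle v_j,m\rangle/\sqrt T\to b_j,\qquad |m|^2/T\to s^2,\qquad |P^\perp m|^2/T\to s^2-\tau_n. \tag{A.4}
$$

*Proof.* At step $j$ the vector $d_j$ is known. Obtain $v_j$ from it by Gram–Schmidt, making an arbitrary choice on the event of vanishing probability that the $d$'s are dependent. Reveal $Xv_j$, and let $u_j$ be its normalized component orthogonal to $u_1,\dots,u_{j-1}$. Then reveal $y_j=X^{\mathsf T}u_j$.

By induction, the block of $X$ orthogonal to the revealed left and right vectors remains standard Gaussian. Let $V_j=\operatorname{span}(v_1,\dots,v_j)$, and let $\zeta_j$ be an auxiliary standard Gaussian vector. Then
$$g_j=-(I-P_{V_j})y_j+P_{V_j}\zeta_j$$
is standard Gaussian and independent of the past. The vector $g_*$ is also auxiliary.

Since $Xv_i\in\operatorname{span}(u_1,\dots,u_i)$, we have $\langle y_j,v_i\rangle=0$ for $i<j$. Also $\langle y_j,v_j\rangle$ has the law $\chi_{T-j+1}$. This gives (A.2) and the first part of (A.3).

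The law of large numbers gives $v_j=d_j/(b_j\sqrt T)+o_P(1)$, and hence (A.4). It also gives $Y=\sum d_j-\sum b_jg_j+o_P(\sqrt T)$. The rest of (A.3) follows because $\tau_n\to s^2$. ∎

## Appendix B. The neighborhood of the critical point

We use two published results.

- **Gordon's comparison** [18], in the form given in [19]. Let $K$ be compact and $X'$ standard Gaussian, and let $g_0,g'$ be independent standard Gaussian vectors of the input and output dimensions. Then
$$\mathbb P(\exists x\in K:X'x=0)\le2\,\mathbb P(\exists x\in K:\langle g_0,x\rangle\ge|g'||x|).$$
- **The kinematic bound** [20]. For a closed convex cone $K\subset\mathbb R^N$, let $\delta(K)=\mathbb E|\Pi_Kg|^2$, where $\Pi_K$ is the projection. If $\delta(K)\ge T+cN$, then w.h.p. $\ker X\cap K\ne\{0\}$.

Write $\|x\|^2=|x|^2/N$, $x_\pm=\max(\pm x,0)$ and $\eta=\varepsilon^{1/3}$. Apply Lemma A with $s=1$ and $f(h)=\sqrt{2/r}\,h_+$. For standard normal $h,h'$ with correlation $\tau$ we have $\kappa(\tau)=\tau+2\mathbb Eh_+h'_-$, so (A.1) holds.

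### B.1 Localization of the solutions

We claim that w.h.p. every $z\ge0$ with $Xz=0$ and $\|z\|^2=\frac12$ satisfies

$$
\|z-h_+\|<C\eta,\qquad \#\{i:h_i>0,\ z_i=0\}<C\eta N,\qquad
\Big|\frac1N\sum_i\frac{z_i}{\sigma_i}-\frac{M_1}{\sqrt{2\pi}}\Big|<C\sqrt\varepsilon. \tag{B.1}
$$

Consider the vectors $z\ge0$ with $\|z\|^2=\frac12$ and all $\langle y_j,z\rangle=0$ that violate (B.1). They form a compact $\mathcal F$-measurable set. By (A.2) and Gordon's comparison, it suffices to show that w.h.p. none of them satisfies $\langle g_0,P^\perp z\rangle\ge|g'||P^\perp z|$.

Suppose one does. Put
$$a_0=|P^\perp z|/|z|,\qquad a_j=\langle v_j,z\rangle/|z|,\qquad G=\sum_{j=0}^na_jg_j.$$
By (A.3), $\langle G,z\rangle\ge(\sqrt T-O_P(1))|z|$.

The laws of large numbers below hold uniformly over the unit vector $a\in\mathbb R^{n+1}$. Indeed, the summands are locally Lipschitz in $a$, or involve indicators of half-spaces, and have integrable envelopes. Since $z\ge0$,

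$$
\|z-G_+\|^2\le\|z\|^2-\frac2N\langle G,z\rangle+\|G_+\|^2\le1-\sqrt{2/r}+o_P(1)\le\varepsilon. \tag{B.2}
$$

Next, $m-h=h_--(1-\sqrt{2/r})h_+$ and $\langle Y,z\rangle=0$. For large $n$, (A.3) gives $\langle h_-,z\rangle\le\varepsilon N$.

Define $\theta\in[0,\pi]$ by $\cos\theta=\sum_{j\ge1}a_jb_j$. For standard normal variables with correlation $\cos\theta$, polar coordinates give

$$
\mathbb Eh_-G_+=\frac{\sin\theta-\theta\cos\theta}{2\pi}\ge c\theta^3,\qquad \mathbb E[h_-^21_{G>0}]\le C\theta^3.
$$

Restrict the sum $\langle h_-,z\rangle$ to the coordinates with $G_i>0$, and use (B.2) and Cauchy–Schwarz. The result is
$$\varepsilon\ge c\theta^3-C\theta^{3/2}\sqrt\varepsilon-o_P(1).$$
Hence $\theta\le C\eta$.

The first and third inequalities of (B.1) now follow from (B.2). For the second, split the coordinates with $h_i>0$ and $z_i=0$ into three classes: $G_i\le0$, $0<G_i\le\eta$, and $G_i>\eta$. Their fractions are at most $\theta/2\pi$, $\eta$ and $\varepsilon/\eta^2$, up to $o_P(1)$. So $z$ satisfies (B.1), a contradiction.

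Rescaling to the budget constraint gives (3.2).

### B.2 Counting

The set $\{i:h_i>0\}$ has $N/2+o_P(N)$ elements, and the support of a corner has $T+1$. By (B.1) the two sets differ in at most $C\eta N$ places. Counting such supports gives the upper bound in (3.1).

For the lower bound, let $\xi$ be a standard Gaussian vector independent of $X$. Put $\beta=\sqrt\varepsilon/2$ and

$$
K_\xi=\Big\{z\ge0:\ \langle\xi,z\rangle\ge\frac\beta2\sum_iz_i\Big\}.
$$

For another independent standard Gaussian vector $g$, the vector $z=(g+\beta\xi)_+$ satisfies

$$
\frac{\langle\xi,z\rangle}N\to\frac\beta2,\qquad \frac{\sum z_i}N\to\sqrt{\frac{1+\beta^2}{2\pi}}<1,\qquad \frac{\langle g,z\rangle^2}{N|z|^2}\to\frac1{2(1+\beta^2)}>\frac1r .
$$

So $z\in K_\xi$ w.h.p., and $\delta(K_\xi)\ge T+c\varepsilon N$ w.h.p. over $\xi$. By the kinematic bound, $P$ meets $K_\xi$ w.h.p. Some corner therefore has $\langle\xi,z\rangle\ge c\sqrt\varepsilon N$.

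On the other hand, fix a corner $z^\circ$ depending only on $X$. By (3.2), $|z^\circ|\le C\sqrt N$ and all corners are within $C\eta\sqrt N$ of it. A union bound conditional on $X$ shows that w.h.p. all corners satisfy

$$
\langle\xi,z\rangle\le C\eta\sqrt{N\log(T\mathcal N)}+O_P(\sqrt N).
$$

Comparing the two bounds gives $\log\mathcal N\ge c\varepsilon N/\eta^2=c\eta N$. This proves Theorem 2. ∎

## Appendix C. The saddle point and the upper bound

In Appendices C and D, $r$ is sufficiently large. The constants $c,C$ depend on neither $r$ nor $n$.

### C.1 The scalar equations

Let $\psi(h)=e^{h^2/2}\Phi(h)$, $\ell=r\lambda$ and $\varsigma=rs^2$. Equations (4.2) become

$$
\ell\,\mathbb E\frac{\psi}{1+\lambda\psi}-1=0,\qquad \ell^2\,\mathbb E\Big(\frac{\psi'}{1+\lambda\psi}\Big)^2-\varsigma=0.
$$

On $[1,3]\times[\frac1{10},2]$ the left sides differ by $O(1/r)$, in $C^1$, from $\ell/2-1$ and $\ell^2/2\pi-\varsigma$. The latter pair has the single nondegenerate zero $(2,2/\pi)$. This proves existence, uniqueness, (4.3), and the continuity of $H$.

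Since $\psi''=\psi+h\psi'$, we have $F''+F'^2=1-e^{-F}+hF'$. Suppose $h\sim N(0,v)$ and $\lambda=\lambda(v)$ solves the first equation of (4.2). Gaussian integration by parts gives

$$
(1-v)(r\,\mathbb EF''-1)=v-r\,\mathbb EF'^2. \tag{C.1}
$$

At $v=s^2$ this yields

$$
r\,\mathbb EF''(h)=1,\qquad r\int x^2d\mu=1+s^2,\qquad r\,\mathbb E[hF'(h)]=s^2. \tag{C.2}
$$

Along $\lambda(v)$, the expression $r\mathbb EF-\log\lambda-v/2$ equals $A(r)-\log2$ at $v=0$. Its derivative is $(r\mathbb EF''-1)/2$. For $v\le s^2$ we have $r\mathbb EF'^2=2/(\pi r)+O(r^{-2})$. Integrating (C.1) gives the expansion in (4.5).

We also need

$$
F''\le C\log r\ \text{ everywhere},\qquad F''\le C/r\ \text{ on }[-2,2],\qquad \|F''(h)\|_{L^4}\le C/r. \tag{C.3}
$$

The last two follow from $F''\le\lambda\psi''$. For the first, the positive part of $\mu_h$ is a truncated normal law, with variance at most $1$ and mean at most $1+h_+$. Thus $F''\le1+e^{-F}(1+h_+)^2$. For $h\ge0$, $e^{-F}\le\min(1,2e^{-h^2/2}/\lambda)$, which gives the claim.

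Now apply Lemma A with $f=F'$. Condition (A.1) holds because $\kappa'\le r\mathbb EF''^2\le C/r<1$. Denote by $\boldsymbol\mu=\bigotimes_i\mu_{h_i}$ the resulting $\mathcal F$-measurable product measure. Its mean is $m$.

### C.2 The revealed directions are spread out

W.h.p.,

$$
\sum_iv_i^4\le C|v|^4/N\quad\text{for all }v\in V, \tag{C.4}
$$

where $v_i$ here denotes a coordinate of $v$.

To prove this, take $j\ge2$ and rotate $g_{j-1}$ continuously into an independent copy. Along the rotation the velocity is independent of $h$. Jensen's inequality and (C.3) therefore give $\|d_j\|_{L^4}\le Cb_{j-1}/r$. Also
$$\|d_j\|_{L^2}\ge\mathbb E[g_{j-1}d_j]=b_{j-1}/r.$$
The term $d_1$ is constant. By Burkholder's martingale inequality [21],

$$
\Big\|\sum c_jd_j\Big\|_{L^4}^2\le C\sum c_j^2\|d_j\|_{L^4}^2\le C\Big\|\sum c_jd_j\Big\|_{L^2}^2.
$$

The law of large numbers on this finite-dimensional space gives (C.4).

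There are two consequences. First, by Cauchy–Schwarz,

$$
|P_Vz|\le|z|/2\quad\text{if $z$ has at most $T+1$ nonzero coordinates.} \tag{C.5}
$$

Second, for $v\in V$ with $|v|^2\le144T$, (C.3) and (C.4) give

$$
\begin{aligned}
\log\int e^{\langle v,z-m\rangle}d\boldsymbol\mu
&\le\frac Cr|v|^2+C\log r\sum_iv_i^2\big(1_{|v_i|>1}+1_{|h_i|>1}\big)\\
&\le\frac{C\log r}{\sqrt r}|v|^2\le\frac{|v|^2}{16}.
\end{aligned}
$$

Here we used that w.h.p. at most $CN/r$ coordinates have $|h_i|>1$.

Put $W=|P_V(z-m)|^2$. Take a $\frac12$-net of the unit sphere of $V$, and use the preceding bound with $|v|=4x\sqrt T$. This gives $\boldsymbol\mu(W\ge x^2T)\le5^ne^{-x^2T}$ for $x\le3$. Consequently

$$
\int_{W\le9T}e^{3W/4}\,d\boldsymbol\mu\le C\,5^n. \tag{C.6}
$$

### C.3 The conditional law of a corner

Fix $S$ with $|S|=T+1$, and let
$$L=\{z\in\mathbb R^S:\langle y_j,z\rangle=0\text{ for all }j\}.$$
Almost surely $\dim L=T+1-n$. By (C.5), $|P^\perp z|$ is a Euclidean norm on $L$.

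By (A.2), given $\mathcal F$, the kernel of $X_S$ is a uniformly random line of $L$ with respect to this norm. It thus has the law of the line through a Gaussian vector of $L$ with density proportional to $e^{-|P^\perp z|^2/2}$. The normalizing integral is at least $(2\pi)^{\dim L/2}$. The radius of this vector is independent of its direction, and is at most $\sqrt{2T}$ with probability at least $\frac12$.

For any measurable cone $\mathcal A$ in the positive orthant, it follows that

$$
\mathbb P(S\text{ is a corner in }\mathcal A\mid\mathcal F)\le\frac4{(2\pi)^{\dim L/2}}\int_{L\cap\mathcal A}1_{|P^\perp z|^2\le2T}\;e^{-|P^\perp z|^2/2}\,dz. \tag{C.7}
$$

We next thicken $L$ without leaving the orthant. By Cauchy–Binet there is $J\subset S$, $|J|=n$, such that the addition map $L\times\mathbb R^J\to\mathbb R^S$ has Jacobian at least $\binom{T+1}n^{-1/2}$. Add a vector of $[0,1]^J$ to $z$ and integrate over it. At the cost of a factor $e^{o(T)}$, the integral in (C.7) is bounded by an integral over vectors $z\in\mathbb R^S_+$ such that

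$$
|z|\le2\sqrt T,\qquad \langle Y,z\rangle=o(T),\qquad \operatorname{dist}(z,\mathcal A)\le\sqrt n.
$$

On this set $W\le9T$. By (A.3) and (A.4),

$$
\begin{aligned}
-\tfrac12|P^\perp z|^2&=-\tfrac12|z|^2+\langle P_Vm,z\rangle-\tfrac12|P_Vm|^2+\tfrac12W\\
&=-\tfrac12|z|^2+\langle h,z\rangle-\tfrac12s^2T+\tfrac12W+o_n(1)T.
\end{aligned}
$$

Summing over $S$ produces the product measure $\boldsymbol\mu$, multiplied by $\lambda^{-T-1}\exp\sum_iF(h_i)$. If $\mathcal N_{\mathcal A}$ counts the corners in $\mathcal A$, then w.h.p.

$$
\begin{aligned}
\mathbb E[\mathcal N_{\mathcal A}\mid\mathcal F]
&\le e^{T(H+o_n(1))}\int_{W\le9T,\ \operatorname{dist}(z,\mathcal A)\le\sqrt n}e^{W/2}d\boldsymbol\mu\\
&\le e^{T(H+o_n(1))}\,\boldsymbol\mu\big(\operatorname{dist}(z,\mathcal A)\le\sqrt n\big)^{1/3}.
\end{aligned} \tag{C.8}
$$

The last step uses Hölder's inequality and (C.6). Taking $\mathcal A$ to be the whole orthant proves the upper bound in (4.5).

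Now let $\mathcal A$ consist of the rays that violate (4.6). For a suitable $\delta'>0$, a vector within $\sqrt n$ of $\mathcal A$ either has $\big||z|^2/T-1-s^2\big|>\delta'$, or violates (4.6) with $\delta/2$ in place of $\delta$.

Averaged over $h$, the coordinates under $\boldsymbol\mu$ are independent with law $\mu$, and their squares have an exponential moment. By (C.2), Chernoff's bound and Markov's inequality, the last factor in (C.8) is w.h.p. exponentially small, at a rate independent of $n$. Thus part (ii) of Theorem 3 follows once the lower bound in (i) is proved.

## Appendix D. The lower bound

We first count supports that carry an approximate solution, and then round these to corners. Fix small $\rho,\alpha>0$, and take $n$ large in terms of $\rho$.

### D.1 Typical vectors and the mass of one support

Let $\mathcal T$ be the $\mathcal F$-measurable set of $z\ge0$ satisfying

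$$
\begin{gathered}
|\operatorname{supp}z|=T+o(T),\qquad |z|^2=(1+s^2)T+o(T),\qquad \langle h,z\rangle=s^2T+o(T),\\
W=o(T),\qquad \langle y_j,z\rangle=o(T)\ \ (j\le n),\\
\sum z_i^4\le C_1T,\qquad \#\{i:0<z_i<\alpha\}\le C_1\alpha T.
\end{gathered}
$$

Here $C_1$ is a large absolute constant, and the relative tolerances tend to zero sufficiently slowly.

Then $\boldsymbol\mu(\mathcal T)\to1$ in probability. This follows from (4.2), (C.2) and Chebyshev's inequality, together with
$$\langle y_j,m\rangle/T\to b_j-rb_j\mathbb EF''=0.$$

On $\mathcal T$ we have $|P^\perp z|^2=\nu^2T+o(T)$, where $\nu^2=1+s^2-\tau_n$. The density of $\boldsymbol\mu$ on the coordinate subspace supporting $z\in\mathcal T$ is

$$
(2\pi e)^{-T/2}e^{-HT+o(T)}. \tag{D.1}
$$

For fixed $\theta\in(0,1]$, outside an event of probability $\exp(-c(\theta)T^{8/5})$, all $S$ satisfy

$$
\log\det(X_S^{\mathsf T}X_S/T+\theta^2I)\ge-T-2(|S|-T)_+\log(1/\theta)-o(T). \tag{D.2}
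$$

Indeed, the left side is $1/\theta$-Lipschitz in $X_S$. For $|S|\le T$ its mean is at least $\sum_{j\le T}\mathbb E\log(\chi_j^2/T)=-T+o(T)$. Each additional column contributes at least $2\log\theta$. Gaussian concentration with deviation $T^{4/5}$, and a union bound over $S$, give (D.2).

Let $\mathcal D$ be the event that (D.2) holds for the three values of $\theta$ used below. W.h.p., $\mathbb P(\mathcal D^c\mid\mathcal F)\le\exp(-T^{3/2})$.

Let $\rho'$ be $2\rho$ or $\rho+5\rho^2$. The indicator of $\{|Xz|\le\rho'T,\ |z|^2\le2T\}$ is at most

$$
\exp\Big(\frac T2+\rho T-\frac{|Xz|^2}{2\rho'^2T}-\frac{\rho|z|^2}2\Big).
$$

Integrate this over $\mathbb R^S$, and use (D.1) and (D.2) with $\theta^2=\rho\rho'^2$. On $\mathcal D$, for every $S$,

$$
\boldsymbol\mu\{z\in\mathcal T:\ \operatorname{supp}z=S,\ |Xz|\le\rho'T\}\le(\sqrt e\,\rho')^Te^{-HT+\rho T+o(T)}. \tag{D.3}
$$

### D.2 The second moment

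Set
$$Z=\boldsymbol\mu\{z\in\mathcal T:\ |X'P^\perp z|\le\rho T\}.$$
Given $\mathcal F$, each $z\in\mathcal T$ meets this condition with probability $pe^{o(T)}$, where

$$
p=\Big(\frac{\sqrt e\,\rho}\nu\,e^{-\rho^2/2\nu^2}\Big)^T\ge(\sqrt e\,\rho)^Te^{-\rho^2T} \tag{D.4}
$$

for large $n$. Thus $\mathbb E[Z1_{\mathcal D}\mid\mathcal F]=pe^{o(T)}$.

Fix $\gamma>0$ with $\sqrt{\gamma C_1}<1/25$. We split the pairs $z,z'$ contributing to $Z^2$ according to the intersection of their supports.

*Intersection larger than $\gamma T$.* For each $z$ there are at most $(Cr^{1-\gamma})^T$ possible supports for $z'$. Also $H\ge\log r-C$. By (D.3) with $\rho'=2\rho$, their total mass on $\mathcal D$ is at most $p\,(Cr^{-\gamma})^T$, which is at most $p$ for large $r$. These pairs contribute at most $pZ$.

*Intersection at most $\gamma T$.* The fourth-moment condition gives $0\le\langle z,z'\rangle\le\sqrt{\gamma C_1}\,T$. Hence the cosine $R$ of the angle between $P^\perp z$ and $P^\perp z'$ satisfies $|R|\le1/20$. By (A.4),

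$$
R=Q+o_n(1),\qquad Q=\langle z-m,z'-m\rangle/T.
$$

Consider two standard Gaussian vectors $x,x'\in\mathbb R^{T-n}$ with coordinatewise correlation $R$. Their joint density, divided by the product of the marginals, is at most
$$(1-R^2)^{-T/2}\exp\big(\tfrac12|R|(|x|^2+|x'|^2)\big).$$
The conditional probability that both $z$ and $z'$ are counted in $Z$ is therefore at most

$$
p^2\exp\big(T(0.51R^2+\rho^2|R|+o(1))\big)\le p^2\exp\big(T(Q^2+\rho^4+o_n(1))\big). \tag{D.5}
$$

It remains to average $e^{TQ^2}$ over $|Q|\le1/16$. Since $0\le F'\le\min(1+|h|,\lambda\psi')$, a Gaussian integral gives

$$
J(h):=\int(x-F'(h))^2e^{(x-F'(h))^2/8}\,d\mu_h(x)\le C\lambda e^{Ch^2}.
$$

Thus $\sum_iJ(h_i)^2\le CT/r$ w.h.p. For $|u|\le1/4$, Taylor's formula yields

$$
\iint e^{uTQ}\,d\boldsymbol\mu\,d\boldsymbol\mu\le\exp\Big(\frac{u^2}2\sum_iJ(h_i)^2\Big)\le e^{Cu^2T/r}.
$$

Taking $u=\pm4x$ shows that $|Q|\ge x$ has probability at most $2e^{-2x^2T}$ for $x\le1/16$. The required average is therefore at most $3$.

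Combining the two classes of pairs,
$$\mathbb E[Z^21_{\mathcal D}\mid\mathcal F]\le p^2e^{(\rho^4+o_n(1))T}.$$
By the Paley–Zygmund inequality, the set of matrices $X'$ with $Z\ge pe^{-o(T)}$ has conditional probability at least $e^{-2\rho^4T}$.

By Gaussian concentration, $X'$ is w.h.p. within Frobenius distance $3\rho^2\sqrt T$ of this set. Since $|z|^2\le2T$ on $\mathcal T$, (A.2) shows that w.h.p.

$$
\boldsymbol\mu\{z\in\mathcal T:\ |Xz|\le(\rho+5\rho^2)T\}\ge pe^{-o(T)}.
$$

Divide by (D.3) and use (D.4). We conclude that w.h.p. at least

$$
e^{(H-8\rho)T} \tag{D.6}
$$

different sets $S$ are supports of vectors $z\in\mathcal T$ with $|Xz|\le2\rho T$.

### D.3 Rounding to corners

Fix a small $\delta>0$, and adjoin a set $I$ of $k=\lceil\delta T\rceil$ fresh Gaussian columns. We show that, for suitable parameters, each $S$ counted in (D.6) has the following property with probability $1-o(1)$ over the fresh columns: $S\cup I$ supports a nonzero nonnegative kernel vector.

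Choose the parameters in this order:

1. $\eta$ small in terms of $\delta$;
2. $\theta$ small in terms of $\eta$ and $r$;
3. $\alpha=\eta/(2C_1)$ and $\zeta=\theta\sqrt\delta/200$;
4. $\rho\le\eta\alpha\zeta/4$.

Suppose the property fails. By the separation theorem there is a unit $u\in\mathbb R^T$ with $\langle x_i,u\rangle\ge0$ for all columns $x_i$, $i\in S\cup I$. The approximate solution on $S$ gives
$$\sum_{i\in S}z_i\langle x_i,u\rangle\le2\rho T.$$
At most $\eta T/2$ indices of $S$ have $z_i<\alpha$. At most $\eta T/2$ others have $\langle x_i,u\rangle>\zeta$. So there is $E\subset S$, $|E|\le\eta T$, with

$$
|X_{S\setminus E}^{\mathsf T}u|\le\zeta\sqrt{2T}. \tag{D.7}
$$

W.h.p. $\|X\|_{\rm op}^2\le5rT$. Then (D.2) implies that $X_SX_S^{\mathsf T}/T$ has at most
$$\frac{T\,(2+\log(5r+1))}{\log(1/2\theta^2)}\le\eta T$$
eigenvalues below $\theta^2$. Removing the columns in $E$ increases this number by at most $\eta T$. By (D.7), $u$ lies within $\sqrt2\,\zeta/\theta<\sqrt\delta/100$ of a subspace of dimension at most $2\eta T$, determined by $X_S$ and $E$.

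Take nets in the unit balls of these subspaces. All the possible $u$ are then within $\sqrt\delta/50$ of a set of at most

$$
\sum_{j\le\eta T}\binom{|S|}j\,\Big(\frac C{\sqrt\delta}\Big)^{2\eta T} \tag{D.8}
$$

points $u_0$ of norm at least $0.9$. This set is independent of the fresh columns.

For each $u_0$, the inequality $|(X_I^{\mathsf T}u_0)_-|\ge\sqrt k/2$ holds outside an event of probability $e^{-ck}$. For small $\eta$ the number (D.8) is at most $e^{ck/2}$, so w.h.p. the inequality holds for all $u_0$. Also $\|X_I\|_{\rm op}\le3\sqrt T$ w.h.p. If $X_I^{\mathsf T}u\ge0$, the nearby point $u_0$ would satisfy
$$|(X_I^{\mathsf T}u_0)_-|\le3\sqrt{\delta T}/50<\sqrt k/2.$$
This contradiction proves the property.

By Markov's inequality, w.h.p. at least half of the sets in (D.6) have the property. For each of them, $S\cup I$ contains the support $S'$ of a corner of the enlarged problem. Since $|S'|=T+1$, we have $|S\setminus S'|\le2\delta T$. Moreover, $S$ is determined by $S'$ and $S\setminus S'$. Hence each corner arises from at most $\exp(C\delta\log(r/\delta)T)$ sets $S$.

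Apply this argument to the first $N-k$ assets, with the last $k$ as the fresh columns. W.h.p.,

$$
\frac1T\log\mathcal N\ge H(r-\delta)-8\rho-C\delta\log(r/\delta)-o(1).
$$

Let $\rho\to0$ and then $\delta\to0$. The continuity of $H$ gives the lower bound in (4.5), and completes the proof of Theorem 3. ∎
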